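# FEASIBLE SETS OF QUALIFIED SEMI-INFINITE AND INFINITE PROGRAMS: JOHN SETS AND PLANAR QUASIDISKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich and Nghia introduced a constraint qualification for arbitrary systems of uniformly Lipschitzian inequalities, in which subgradients are combined only for constraints that take equal values. We ask which closed sets are, near a boundary point, feasible sets of systems satisfying it. In Asplund spaces they are exactly the sets satisfying a John condition along a finite-dimensional subspace. For $C^1$ constraints in the plane they are exactly the sets that locally coincide with closed quasidisks. In particular, the von Koch snowflake domain is the feasible set of a $C^\infty$ semi-infinite program that is qualified at every boundary point. For $C^1$ constraints in $\mathbb R^n$, both sides of the boundary must be linearly locally contractible. We prove the converse, in every dimension, for cones with a smooth cross-section.

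## 1 Introduction

Consider the optimization problem

$$
\begin{cases}\text{minimize }\varphi(x)\text{ subject to}\\ f_t(x)\le 0\ \text{ for all } t\in T,\end{cases}\tag{1.1}
$$

where $T$ is an arbitrary set, $x$ ranges over an Asplund space $X$, and the functions $f_t$ are uniformly Lipschitzian around a feasible point $\bar x$. Put

$$f:=\sup_{t\in T}f_t,\qquad T_\varepsilon(\bar x):=\{t\in T\mid f_t(\bar x)\ge f(\bar x)-\varepsilon\}.$$

Mordukhovich and Nghia [15, Theorem 3.2] estimated the limiting subdifferential of $f$ by

$$
\partial f(\bar x)\subset\bigcap_{\varepsilon>0}\mathrm{cl}^*C(\varepsilon),\qquad
C(\varepsilon):=\bigcup\Big\{\sum_t\lambda_t\partial f_t(x)\ \Big|\ x\in\mathbb B_\varepsilon(\bar x),\ \lambda\in\Lambda_\varepsilon(x)\Big\}.\tag{1.2}
$$

Here $\Lambda_\varepsilon(x)$ consists of the finitely supported probability vectors $\lambda$ on $T_\varepsilon(\bar x)$ whose indices are *tied* at $x$, meaning that $f_t(x)=f_s(x)$ whenever $\lambda_t,\lambda_s>0$. In [15, Theorem 5.1] they derived Karush–Kuhn–Tucker conditions for (1.1) under the assumption

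$$
0\notin\bigcap_{\varepsilon>0}\mathrm{cl}^*C(\varepsilon),\tag{1.3}
$$

which we call the *tied constraint qualification* (TCQ). Supremum rules for lower semicontinuous data were later obtained by Pérez-Aros [17].

The classical constraint qualifications have a known geometric meaning. For compactly indexed smooth systems in $\mathbb R^n$, the extended Mangasarian–Fromovitz condition makes the feasible set a manifold with boundary [8]. More generally, if zero is not a Clarke subgradient of $f$ at $\bar x$, then the feasible set is *epi-Lipschitzian* there, that is, locally the epigraph of a Lipschitzian function. Every epi-Lipschitzian set arises in this way; see [19, 5].

This paper asks for the geometric meaning of (1.3). *Which sets admit a description satisfying TCQ, and which admit such a description by smooth constraints?* The nonconvexity of the estimate (1.2) is illustrated in [15, Example 3.3] with nonsmooth data. One might therefore expect smooth data to lead back to epi-Lipschitzian sets. They do not. We prove the following statements, each local at a boundary point of a closed set $\Omega$.

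1. In an Asplund space, $\Omega$ has a description satisfying TCQ if and only if it satisfies a John condition along a finite-dimensional subspace (Theorem 3.1).
2. In the plane, $\Omega$ has such a description by $C^1$ functions if and only if it coincides locally with a closed quasidisk. The constraints can then be taken $C^\infty$. This is the main result (Theorem 4.3).
3. In $\mathbb R^n$, a $C^1$ description satisfying TCQ forces the interior and the complement of $\Omega$ to be linearly locally contractible (Theorem 4.2). A cone over a smooth proper domain of the sphere has such a description at its vertex if and only if the domain and its complement are contractible (Theorem 5.1).

For arbitrary closed sets and smooth data in dimension $n\ge3$, we obtain necessary conditions only.

We have not found these characterizations in the literature, but several ingredients have precedents. The approximations in Proposition 4.1 are of the kind underlying Warga's derivate containers [24]. Homological restrictions on such approximations appear in Vichery's work [23]. The relation between quasidisks and two-sided John conditions is classical [16].

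The main analytic task is to construct defining functions for a quasidisk whose gradients are uniformly bounded above and below. The closest results we know are those of Ball and Zarnescu [3] and of Vellis and Wu [22]. The former construct a regularized distance without critical points near the boundary of a domain of class $C^0$. The latter control the level sets of the distance itself under a flatness assumption. Neither class contains all quasidisks.

For $n\ne5$, sufficiency in Theorem 5.1 rests on the classical removal of an isolated critical point; compare King [10]. In dimension five the smooth $h$-cobordism theorem is unavailable. There we change the defining function periodically across scales, using the infinite repetition device of Mazur and Stallings [21].

Section 2 fixes definitions and states the results we quote. Sections 3, 4 and 5 treat Lipschitzian data, smooth data and cones, respectively. Four lemmas are proved in Section 6.

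We write $\mathbb B_r(x)$ for closed balls, $\mathbb B^*$ for the dual unit ball, and $\|x^*\|_L$ for the norm of the restriction of $x^*\in X^*$ to a subspace $L$. The *signed distance* of $\Omega$ is the 1-Lipschitzian function $d(x):=\operatorname{dist}(x,\Omega)-\operatorname{dist}(x,X\setminus\Omega)$.

## 2 Basic Definitions and Preliminaries

The symbols $\widehat\partial$, $\partial$ and $\overline\partial$ denote the regular, limiting and Clarke subdifferentials [14, 4]. For a locally Lipschitzian function $g$ on $\mathbb R^n$ we have $\overline\partial g(x)=\operatorname{co}\partial g(x)$, and this mapping is upper semicontinuous with compact values. For $E\subset\mathbb R^n$ put

$$m(g;E):=\inf\{\|v\|\mid v\in\overline\partial g(x),\ x\in E\}.$$

Throughout, $\Omega$ is closed and $\bar x\in\operatorname{bd}\Omega$.

**Definition 2.1 (qualified descriptions).** A *description* of $\Omega$ at $\bar x$ is a family $\{f_t\}_{t\in T}$ such that, on some neighborhood of $\bar x$, all $f_t$ are Lipschitzian with a common rank $K$ and $\Omega$ coincides with $\{f\le0\}$. It is *qualified* if (1.3) holds. When $X=\mathbb R^n$, it is *subdifferentially convex* if all the sets $\partial f_t(x)$ are convex for $x$ in a fixed neighborhood of $\bar x$.

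Every description has $f(\bar x)=0$. Descriptions by $C^1$ functions, by convex functions, or by everywhere lower regular functions are subdifferentially convex.

**Definition 2.2 (John condition).** The set $\Omega$ satisfies the *John condition at $\bar x$ along a subspace $L$* if there are $\kappa,\rho>0$ with the following property. For every $x\in\Omega\cap\mathbb B_\rho(\bar x)$ there is a 1-Lipschitzian path $\gamma\colon[0,\rho]\to L$ with $\gamma(0)=0$ and

$$\mathbb B_{\kappa s}(x+\gamma(s))\subset\Omega\quad\text{for all }s\in[0,\rho].\tag{2.1}$$

For $L=X=\mathbb R^n$ this is a local form of the twisted cone condition that defines John domains [11].

Identify $\mathbb R^2$ with $\mathbb C$. A *$Q$-quasicircle* is the image of the unit circle under a $Q$-quasiconformal homeomorphism of $\mathbb C$. The closed bounded region it encloses is a *closed quasidisk*. An arc has *$\mu$-bounded turning* if its subarc between any two points $a,b$ has diameter at most $\mu|a-b|$. For a Jordan curve this is required of one of the two subarcs. We use the following classical facts; see [2, 7].

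**(Q1)** A Jordan curve is a quasicircle if and only if it has bounded turning (Ahlfors [1]). Every arc of bounded turning lies on a quasicircle (Rickman [18]).

**(Q2)** For each $Q$ there is an increasing homeomorphism $\omega$ of $[0,\infty)$ such that every $Q$-quasiconformal homeomorphism $F$ of $\mathbb C$ satisfies
$$|x-y|\le\theta|x-z|\ \Longrightarrow\ |F(x)-F(y)|\le\omega(\theta)|F(x)-F(z)|.$$

**(Q3)** For either side of a $Q$-quasicircle there is a $Q^2$-quasiconformal homeomorphism of $\mathbb C$ that maps the corresponding side of the unit circle conformally onto it.

**(Q4)** (Koebe) Let $\psi$ be univalent on the open disk with center $\zeta$ and radius $b$. Then its image contains the open disk with center $\psi(\zeta)$ and radius $b|\psi'(\zeta)|/4$. Moreover $|\psi''(\zeta)/\psi'(\zeta)|\le4/b$, and $|\psi(\zeta')-\psi(\zeta)|\le2b|\psi'(\zeta)|$ when $|\zeta'-\zeta|=b/2$.

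The remaining material is needed only for cones. A *block* over a closed smooth manifold $\Sigma$ is a compact smooth manifold with corners $V$ whose boundary has three faces: a *side* identified with $\Sigma\times[a,b]$, and two disjoint *ends* $V_a,V_b$ with boundaries $\Sigma\times\{a\}$ and $\Sigma\times\{b\}$. The block is a *product* if the identification of its side extends to a face-preserving diffeomorphism $V\to V_a\times[a,b]$.

**(H1)** If $\dim V\ge6$ and $V,V_a,V_b$ are contractible, then $V$ is a product. This is a case of the relative $h$-cobordism theorem [20, 13].

**(H2)** Every smooth homotopy 5-sphere is diffeomorphic to $S^5$ [9, 13].

## 3 Feasible Sets of Programs with Lipschitzian Data

We begin in the full generality of [15]. The necessity proof uses a standard construction of descent curves; compare [6].

**Theorem 3.1 (qualified Lipschitzian descriptions).** *Let $X$ be Asplund. The following are equivalent:*

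(i) *$\Omega$ has a qualified description at $\bar x$.*

(ii) *$\Omega$ satisfies the John condition at $\bar x$ along some finite-dimensional subspace.*

(iii) *$\Omega$ has a qualified description at $\bar x$ by a single function.*

**Proof.** Assume (i) and choose $\varepsilon>0$ with $0\notin\mathrm{cl}^*C(\varepsilon)$. By the definition of the weak* topology, there are a finite-dimensional subspace $L$ and $c\in(0,K]$ such that $\|x^*\|_L\ge2c$ on $\mathrm{cl}^*C(\varepsilon)$. For $y$ near $\bar x$ we have $T_{\varepsilon/2}(y)\subset T_\varepsilon(\bar x)$ and $\mathbb B_{\varepsilon/2}(y)\subset\mathbb B_\varepsilon(\bar x)$. Applying (1.2) at $y$, we find $\rho>0$ such that

$$\|x^*\|_L\ge2c\quad\text{for all }x^*\in\partial f(y),\ y\in\mathbb B_{3\rho}(\bar x).\tag{3.1}$$

Decrease $\rho$ so that this ball lies inside the neighborhood in Definition 2.1.

Let $y\in\mathbb B_{2\rho}(\bar x)$ and $0<\sigma\le\rho$. Let $y'$ minimize $f+c\|\cdot-y\|$ over the compact set $(y+L)\cap\mathbb B_\sigma(y)$. If $\|y'-y\|<\sigma$, the sum rule [14, Theorem 3.36] gives $0\in\partial f(y')+c\mathbb B^*+L^\perp$, contrary to (3.1). Hence $\|y'-y\|=\sigma$ and $f(y')\le f(y)-c\sigma$.

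Starting from $x\in\Omega\cap\mathbb B_\rho(\bar x)$, make $k$ such steps with $\sigma=\rho/k$. By the Arzelà–Ascoli theorem in $L$, a subsequence of the resulting polygons converges. We obtain a 1-Lipschitzian path $\gamma\colon[0,\rho]\to L$ with $\gamma(0)=0$ and $f(x+\gamma(s))\le-cs$. This gives (2.1) with $\kappa=c/K$ and proves (ii).

Now assume (ii), and put $a:=\kappa/2$ and $\tau:=a\rho$. For any $\ell\ge0$ and any 1-Lipschitzian path $\gamma\colon[0,\ell]\to L$ with $\gamma(0)=0$, define

$$
J(x,\gamma):=\max\Big\{\max_{0\le s\le\ell}\big[d(x+\gamma(s))+as\big],\ \ d(x+\gamma(\ell))+a\ell+\tau\Big\}.
$$

Let $f(x):=\inf_\gamma J(x,\gamma)$. Then $d\le f\le d+\tau$, and $f$ is 1-Lipschitzian. In particular $f>0$ outside $\Omega$. A path satisfying (2.1) has $J(x,\gamma)\le0$, so $f\le0$ on $\Omega\cap\mathbb B_\rho(\bar x)$. Thus $\{f\}$ is a description of $\Omega$ at $\bar x$.

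Let $\|x-\bar x\|\le\tau/4$ and $0<\eta\le\tau/4$. Choose $\gamma$ with $J(x,\gamma)\le f(x)+\eta\le\tau/2$. Since $J(x,\gamma)\ge d(x)-\ell+\tau$, we have $\ell\ge\tau/4$. For $0<\sigma\le\tau/4$, the tail $s\mapsto\gamma(\sigma+s)-\gamma(\sigma)$ shows that $f(x+\gamma(\sigma))\le J(x,\gamma)-a\sigma$. Letting $\eta\downarrow0$ gives

$$\inf\{f(x+v)\mid v\in L,\ \|v\|\le\sigma\}\le f(x)-a\sigma .$$

Hence $\|x^*\|_L\ge a$ for every $x^*\in\widehat\partial f(x)$. The seminorm $\|\cdot\|_L$ is weak* continuous, so the same bound holds on $\mathrm{cl}^*C(\varepsilon)$ for $\varepsilon<\tau/4$. This proves (iii), which trivially implies (i). △

## 4 Smooth Data and Quasidisks

From now on $X=\mathbb R^n$. We first relate TCQ to approximation by smooth functions whose gradients stay away from zero.

**Proposition 4.1 (TCQ and smooth approximation).**

(i) *Let $\{f_t\}$ be a qualified, subdifferentially convex description at $\bar x$. Then there are $r,c>0$ and $g_k\in C^\infty(\mathbb R^n)$ such that*

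$$g_k\to f\ \text{ uniformly}\quad\text{and}\quad c\le\|\nabla g_k\|\le K\quad\text{on }\mathbb B_r(\bar x).\tag{4.1}$$

(ii) *Let $g_k\to f$ uniformly on $\mathbb R^n$, where the $g_k$ have a common Lipschitz rank. Let $E$ be compact with $\inf_k m(g_k;E)>0$. Then $f$ is the supremum of a strictly increasing, uniformly Lipschitzian sequence of $C^\infty$ functions that satisfies (1.3) at every point of $\operatorname{int}E$.*

**Proof.** (i) Choose $\varepsilon,c>0$ with $\|v\|\ge2c$ on $C(\varepsilon)$. Take $r\le\min\{\varepsilon,\varepsilon/(4K)\}$ so that $\mathbb B_{2r}(\bar x)$ lies in the neighborhoods in Definition 2.1. Let $0<\eta\le\min\{c,\varepsilon/2\}$. By compactness there is a finite $S\subset T$ such that $g:=\max_{t\in S}f_t$ satisfies $f-\eta\le g\le f$ on $\mathbb B_r(\bar x)$.

For $x$ in this ball, the indices $t\in S$ with $f_t(x)=g(x)$ are tied at $x$. They also satisfy $f_t(\bar x)\ge-\eta-2Kr\ge-\varepsilon$. Clarke's maximum rule [4, Proposition 2.3.12] and the convexity of the sets $\partial f_t(x)$ now give $\overline\partial g(x)\subset C(\varepsilon)$. Thus $m(g;\mathbb B_r(\bar x))\ge2c$. Extend $g$ from $\mathbb B_{2r}(\bar x)$ to $\mathbb R^n$ with rank $K$, apply Lemma 6.1, and let $\eta\downarrow0$.

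(ii) By Lemma 6.1 and passage to a subsequence, we may assume that $g_k$ is $C^\infty$, that $|g_k-f|\le4^{-k}$, and that $\|\nabla g_k\|\ge c>0$ on $E$. Put $f_k:=g_k-2\cdot4^{-k}$. Then

$$f_k\le f-4^{-k}<f-3\cdot4^{-k-1}\le f_{k+1}.$$

So $\sup_kf_k=f$, and no two indices are ever tied. If $\mathbb B_\varepsilon(\bar x)\subset E$, every element of $C(\varepsilon)$ is therefore a single gradient $\nabla f_k(x)$ with $x\in E$, and has norm at least $c$. △

In the setting of (4.1), let $\theta^k_s$ be the flow of $\nabla g_k/\|\nabla g_k\|^2$. The point $\theta_s^k(x)$ is defined whenever $\|x-\bar x\|+|s|/c<r$, and then

$$g_k(\theta^k_s(x))=g_k(x)+s,\qquad\|\theta_s^k(x)-x\|\le|s|/c.\tag{4.2}$$

**Theorem 4.2 (two-sided linear local contractibility).** *Let $\Omega\subset\mathbb R^n$ have a qualified, subdifferentially convex description at $\bar x$. Let $U$ be either $\operatorname{int}\Omega$ or $\mathbb R^n\setminus\Omega$. There are $\mu>1$ and $\rho_0>0$ such that, for all $z\in\operatorname{bd}\Omega\cap\mathbb B_{\rho_0}(\bar x)$ and $0<\rho\le\rho_0$:*

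(i) *$U\cap\mathbb B_\rho(z)$ contains a ball of radius $\rho/\mu$.*

(ii) *Every compact subset of $U\cap\mathbb B_\rho(z)$ can be contracted to a point in $U\cap\mathbb B_{\mu\rho}(z)$.*

**Proof.** Use (4.1), and put $\mu:=8K/c$ and $\rho_0:=r/(4\mu)$. Let $\eta_k$ be the maximum of $|g_k-f|$ on $\mathbb B_r(\bar x)$. We first prove both assertions for $U=\{f>0\}$ and any zero $z\in\mathbb B_{r/2}(\bar x)$ of $f$.

If $\eta_k\le c\rho/8$, the point $y:=\theta^k_{c\rho/2}(z)$ satisfies $\|y-z\|\le\rho/2$ and $f(y)\ge c\rho/4$. Hence $\mathbb B_{\rho/\mu}(y)\subset U\cap\mathbb B_\rho(z)$.

Next let $E\subset U\cap\mathbb B_\rho(z)$ be compact and nonempty. Choose $k$ with $2\eta_k<\min\{K\rho,\min_Ef\}$, and put $\sigma:=2K\rho$. By (4.2),

$$f(\theta^k_s(x))\ge f(x)+s-2\eta_k\quad\text{for }x\in\mathbb B_\rho(z),\ 0\le s\le\sigma.$$

The right-hand side is positive if $x\in E$. It is also positive if $s=\sigma$, because $f\ge-K\rho$ on $\mathbb B_\rho(z)$. Thus the flow moves $E$ within $U$ into the contractible set $\theta^k_\sigma(\mathbb B_\rho(z))\subset U$. All this takes place within distance $(1+2K/c)\rho\le\mu\rho$ of $z$.

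Reversing the flow proves the same for $\{f<0\}$. By (i) for $\{f>0\}$, no zero of $f$ in $\mathbb B_{r/2}(\bar x)$ is interior to $\Omega$. Hence $\{f<0\}$ and $\operatorname{int}\Omega$ coincide in that ball, which completes the proof. △

We now come to the main result.

**Theorem 4.3 (smooth qualified feasible sets in the plane).** *For a closed set $\Omega\subset\mathbb R^2$ and $\bar x\in\operatorname{bd}\Omega$, the following are equivalent:*

(i) *$\Omega$ has a qualified description at $\bar x$ by $C^\infty$ functions.*

(ii) *$\Omega$ has a qualified, subdifferentially convex description at $\bar x$.*

(iii) *$\Omega$ coincides near $\bar x$ with a closed quasidisk.*

*Moreover, every closed quasidisk equals $\{x\mid f_k(x)\le0,\ k\in\mathbb N\}$ for a strictly increasing, uniformly Lipschitzian sequence $f_k\in C^\infty(\mathbb R^2)$ that satisfies TCQ at every boundary point.*

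**Proof.** Clearly (i) implies (ii). Assume (ii), take $g_k$ as in (4.1), and put

$$\mu:=1+K/c,\qquad r_1:=\frac r{2\mu},\qquad r_2:=\frac{r_1}{4\mu}.$$

The set $Z_k:=\{g_k=0\}\cap\operatorname{int}\mathbb B_r(\bar x)$ is a one-dimensional submanifold, closed in the open disk. It contains no closed curve, since such a curve would enclose a critical point of $g_k$. Hence each component is an open arc that approaches the boundary circle at both ends.

Define $\pi_k(x):=\theta^k_{-g_k(x)}(x)\in Z_k$ wherever (4.2) permits. Let $a,b\in Z_k\cap\mathbb B_{r_1}(\bar x)$. On the segment $[a,b]$ we have $|g_k|\le K|a-b|/2$. So $\pi_k$ is defined and continuous there, and moves points by at most $K|a-b|/(2c)$. Thus $\pi_k([a,b])$ is a connected subset of $Z_k$ that contains $a,b$ and has diameter at most $\mu|a-b|$. Consequently,

$$a\text{ and }b\text{ are joined by a subarc of }Z_k\text{ of diameter at most }\mu|a-b|.\tag{4.3}$$

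If $z\in\mathbb B_{r_1}(\bar x)$ and $f(z)=0$, then $\pi_k(z)\to z$. In particular $z_k:=\pi_k(\bar x)$ lies in $\mathbb B_{r_2}(\bar x)$ for large $k$. Follow $Z_k$ from $z_k$ in both directions until it first meets the boundary of $\mathbb B_{r_1}(\bar x)$, and call the resulting arc $\gamma_k$. By (4.3), it has $\mu$-bounded turning. It also contains $Z_k\cap\mathbb B_{r_2}(\bar x)$. Indeed, each point of that set is joined to $z_k$ by a subarc of diameter at most $r_1/2$, which cannot reach the boundary of $\mathbb B_{r_1}(\bar x)$.

Pass to a subsequence along which the arcs $\gamma_k$ converge in the Hausdorff metric and their endpoints converge. By Lemma 6.2, the limit $\gamma$ is an arc of bounded turning with endpoints on the boundary of $\mathbb B_{r_1}(\bar x)$. The function $f$ vanishes on $\gamma$. Since $\pi_k(z)\to z$, every zero $z$ of $f$ in $\operatorname{int}\mathbb B_{r_2}(\bar x)$ belongs to $\gamma$.

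By (Q1), $\gamma\subset F(S^1)$ for some quasiconformal homeomorphism $F$ of $\mathbb C$. Since $\bar x$ is not an endpoint of $\gamma$, there is a small closed disk $D$ centered at $F^{-1}(\bar x)$ in which $f\circ F$ vanishes exactly on $S^1$. By Theorem 4.2(i) and its proof, $f\circ F$ takes both signs in $D$. Hence $\Omega\cap F(D)$ is the image under $F$ of one of the two closed lunes into which $S^1$ cuts $D$. Such a lune has no cusps, so it is a closed quasidisk by (Q1), and so is its image. This proves (iii).

It remains to prove the final assertion, which also shows that (iii) implies (i). Let $\Omega$ be bounded by a $Q$-quasicircle $\Gamma$, and let $\Phi$ be the map given by (Q3) for the inner side. The curves

$$\Gamma_k:=\Phi(\{|w|=1-1/k\}),\qquad k\ge2,$$

are analytic $Q^2$-quasicircles converging to $\Gamma$. Their diameters are at least $\delta:=\operatorname{diam}\Gamma_2$. The signed distances $d_k$ of the regions they enclose converge pointwise to $d$. Lemma 6.3 provides functions $G_k$ on $\{|d_k|<\delta/M\}$, with $M$ independent of $k$.

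Put $\tau:=\delta/(2M^2)$. Since $|G_k|\ge|d_k|/M$, the formulas

$$
g_k:=\begin{cases}\max\{-\tau,\min\{\tau,G_k\}\}&\text{on }\{|d_k|<\delta/M\},\\ \tau\operatorname{sign}d_k&\text{on }\{|d_k|>\delta/(2M)\}\end{cases}
$$

agree on the overlap. The function $g_k$ is Lipschitzian on $\mathbb R^2$ with rank $M$, has the sign of $d_k$, and satisfies

$$|g_k|\ge\min\{\tau,|d_k|/M\},\qquad m(g_k;\{|g_k|<\tau\})\ge1/M.\tag{4.4}$$

All $g_k$ equal $\tau$ outside a fixed disk, so a subsequence converges uniformly to some $f$. By the first inequality in (4.4), $f<0$ inside $\Gamma$ and $f>0$ outside. Hence $\Omega=\{f\le0\}$. The set $E:=\{|f|\le\tau/2\}$ is a compact neighborhood of $\Gamma$. By the second inequality, $m(g_k;E)\ge1/M$ for large $k$ in the subsequence. Proposition 4.1(ii) completes the proof. △

**Example 4.4 (three different classes of sets).** The closed von Koch snowflake domain is a quasidisk. It is therefore the feasible set of a $C^\infty$ system satisfying TCQ at every boundary point. It is epi-Lipschitzian at none of them, so every description has $0\in\overline\partial f(\bar x)$.

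On the other hand, consider

$$\Omega:=\{(x_1,x_2)\mid|x_2|\ge(\max\{x_1,0\})^2\}.$$

This set satisfies the John condition at the origin, as one sees by moving vertically away from the $x_1$-axis. By Theorem 3.1 it has a qualified Lipschitzian description there. Its complement is a cusp and violates Theorem 4.2(i), so it has no qualified $C^1$ description there.

## 5 Feasible Cones in Higher Dimensions

For cones with a smooth cross-section, Theorem 4.2 gives the only obstruction.

**Theorem 5.1 (smooth qualified descriptions of cones).** *Let $n\ge2$, and let $S^{n-1}=A^-\cup A^+$, where $A^\pm$ are nonempty compact $C^\infty$ submanifolds of codimension zero that meet exactly in their common boundary $\Sigma$. For $\Omega:=\mathbb R_+A^-$, the following are equivalent:*

(i) *$\Omega$ has a qualified description at $0$ by $C^\infty$ functions.*

(ii) *$\Omega$ has a qualified, subdifferentially convex description at $0$.*

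(iii) *Both $A^-$ and $A^+$ are contractible.*

**Proof.** Clearly (i) implies (ii). Assume (ii). Scale a compact subset of $\operatorname{int}A^\pm$ toward the origin, contract it by Theorem 4.2(ii), and project the contraction radially to the sphere. This shows that $\operatorname{int}A^\pm$, and hence $A^\pm$, is path connected with trivial homotopy groups. Whitehead's theorem gives (iii).

Assume (iii). Choose a smooth function $h$ on the sphere that is negative on $\operatorname{int}A^-$, positive on $\operatorname{int}A^+$, and has $0$ as a regular value. Extend it to $\mathbb R^n$ by positive homogeneity. Then $\nabla h(x)\ne0$ for $x\ne0$; where $h(x)\neq0$ this follows from Euler's identity.

It suffices to construct a locally Lipschitzian function $G$ on $\mathbb R^n$ such that:

(a) $0\notin\overline\partial G(x)$ for all $x$;

(b) outside some ball, $G(2x)=2G(x)$ and $G$ has the sign of $h$.

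Indeed, $\overline\partial G(2x)=\overline\partial G(x)$ for large $x$. By compactness, $G$ is then globally Lipschitzian and $m(G;\mathbb R^n)>0$. Put $g_k(x):=2^{-k}G(2^kx)$. Since $g_1-g_0$ has compact support, $\sup|g_{k+1}-g_k|=O(2^{-k})$, so $g_k$ converges uniformly. By (b), the limit has the sign of $h$. Proposition 4.1(ii) then gives (i).

*Case $n\le4$.* Here $A^-$ is a smooth ball. This is elementary for $n\le3$. For $n=4$ its boundary is a 2-sphere, and Alexander's theorem applies. By the disk theorem, an isotopy of the sphere carries a hemisphere onto $A^-$.

Transport a linear function by this isotopy, and then interpolate linearly to $h$. Zero remains a regular value throughout. Extending by homogeneity, we obtain a smooth path $h_s$, $0\le s\le1$, from a linear function to $h$, with $\nabla h_s\ne0$ off the origin. Let $\chi\colon\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $G(x):=h_{s(x)}(x)$, where $s(x):=\chi(\varepsilon\log\|x\|)$. Then $G$ is linear near $0$ and equals $h$ far away. Moreover $\nabla G(x)=(\nabla h_{s(x)})(x)+O(\varepsilon)$ uniformly. For small $\varepsilon$ we obtain (a) and (b).

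*Preparation for $n\ge5$.* Choose $\delta>0$ so that $h|_{S^{n-1}}$ has no critical value in $[-\delta,\delta]$. Its gradient flow gives a retraction $p$ of the band $\{|h|\le\delta\}\cap S^{n-1}$ onto $\Sigma$ such that $(p,h)$ is a diffeomorphism onto $\Sigma\times[-\delta,\delta]$. Choose a smooth convex function $\beta>0$ on $\mathbb R$ with $\beta(s)=|s|/\delta$ for $|s|\ge1$. Then $\beta(s)\ge|s|/\delta$ everywhere, and $\beta(ts)\ge t\beta(s)$ for $0\le t\le1$. For an interval $I$ put

$$
R_I:=\{x\mid h(x)\in I,\ \|x\|\le\beta(h(x))\},\qquad Y_s:=R_{\{s\}},\qquad H:=\{x\mid\|x\|=\beta(h(x))\}.
$$

The map $x\mapsto(p(x/\|x\|),h(x))$ identifies the smooth hypersurface $H$ with $\Sigma\times\mathbb R$. Thus $W:=R_{[-1,1]}$ is a block over $\Sigma$. It is star-shaped about the origin, hence contractible. Its ends $Y_{\pm1}$ project radially onto $\{\pm h\ge\delta\}\cap S^{n-1}\cong A^\pm$, so they are contractible too.

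*Case $n\ge6$.* By (H1), $W$ is a product. Let $G$ be its last product coordinate on $W$, and let $G:=h$ elsewhere. Then $G$ is continuous and piecewise smooth, and (b) holds.

To check (a), note that $\overline\partial G(x)$ lies in the convex hull of the gradients of the pieces meeting at $x$. None of these pieces has a critical point. At a point of $H$, all pieces restrict to $h$ on $H$, so their gradients have the same nonzero tangential component. At a point of an end outside $H$, both gradients are positive multiples of the same normal. In either case the convex hull excludes zero.

*Case $n=5$.* Glue two copies of $W$ along $Y_{-1}$, and parametrize the side of the resulting block by $\Sigma\times[1,2]$, with the seam at $3/2$. This block is contractible, and both its ends are copies of $Y_1$. By Lemma 6.4 it is a product. The block $P:=R_{[1,2]}$ is also the product $Y_1\times[1,2]$, through $(y,s)\mapsto sy$. Hence the two blocks are diffeomorphic by a map that is the identity on the side.

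Let $Y\subset P$ be the image of the seam. It cuts $P$ into contractible blocks $P_1\supset Y_1$ and $P_2\supset Y_2=2Y_1$. Regroup these by setting

$$V^0:=W\cup P_1,\qquad V^1:=P_2\cup2P_1.$$

Each is a union of two contractible blocks along a contractible end, so it is contractible. The ends of $V^0$ are $Y_{-1}$ and $Y$, and those of $V^1$ are $Y$ and $2Y$. These three manifolds are diffeomorphic by maps that are the identity on $\Sigma$. By Lemma 6.4, both blocks are products. Let

$$G_0\colon V^0\to[-1,3/2],\qquad G_1\colon V^1\to[3/2,3]$$

be their last product coordinates.

The blocks $V^0,V^1,2V^1,4V^1,\dots$ tile $R_{[-1,\infty)}$. Define $G:=G_0$ on $V^0$, $G(x):=2^jG_1(2^{-j}x)$ on $2^jV^1$ for $j\ge0$, and $G:=h$ elsewhere. The pieces agree on their interfaces, and (a) follows as in the preceding case. Outside a ball, $R_{[-1,\infty)}$ coincides with the cone $\{h\ge\delta\|\cdot\|\}$, and there both $G$ and $h$ are positive. This gives (b). △

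**Example 5.2 (a boundary that is not a manifold).** Mazur [12] constructed a compact contractible smooth 4-manifold whose double is $S^4$ and whose boundary $\Sigma$ is not simply connected. By Theorem 5.1, the cone over it in $\mathbb R^5$ has a qualified $C^\infty$ description at the origin. Its boundary $\mathbb R_+\Sigma$ is not a topological manifold there, since arbitrarily small loops fail to contract in $\mathbb R_+\Sigma\setminus\{0\}$. Thus Theorem 4.3 cannot be extended to all dimensions by replacing quasidisks with quasiconformal images of balls.

We do not know whether the conditions of Theorem 4.2 are sufficient for arbitrary closed sets when $n\ge3$.

## 6 Some Technical Lemmas

The first, second and fourth lemmas below are standard in substance. The third contains the construction behind Theorem 4.3.

**Lemma 6.1 (mollification).** *Let $g$ be Lipschitzian on $\mathbb R^n$ with rank $K$, let $E$ be compact, and let $\eta>0$. There is $\tilde g\in C^\infty(\mathbb R^n)$ with rank $K$ such that $|\tilde g-g|\le\eta$ and $m(\tilde g;E)\ge m(g;E)-\eta$.*

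**Proof.** For each $y\in E$ choose $r_y>0$ such that $\overline\partial g(z)\subset\overline\partial g(y)+\mathbb B_\eta(0)$ for all $z\in\mathbb B_{2r_y}(y)$. Cover $E$ by finitely many balls $\mathbb B_{r_y}(y)$. Mollify $g$ at a scale smaller than $\eta/K$ and than each of these radii. For $x\in\mathbb B_{r_y}(y)$, the gradient of the mollified function is an average of vectors in the closed convex set $\overline\partial g(y)+\mathbb B_\eta(0)$. It therefore belongs to that set. △

**Lemma 6.2 (limits of arcs of bounded turning).** *Let arcs $\gamma_k$ of $\mu$-bounded turning converge in the Hausdorff metric to a compact set $\gamma$ with more than one point, and let their endpoints converge to $e^-,e^+$. Then $\gamma$ is an arc of $\mu$-bounded turning with endpoints $e^-,e^+$.*

**Proof.** The set $\gamma$ is connected, and $\operatorname{diam}\gamma\le\mu|e^+-e^-|$, so $e^-\ne e^+$. For each $a\in\gamma$ fix points $a_k\in\gamma_k$ converging to $a$, using the endpoints for $a=e^\pm$. Orient the arcs accordingly and fix a free ultrafilter on $\mathbb N$. For $a\ne b$, write $a\prec b$ if the set of $k$ for which $a_k$ precedes $b_k$ belongs to the ultrafilter. This is a linear order with extreme elements $e^\pm$. Passing to the limit gives

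$$\operatorname{diam}\{x\in\gamma\mid a\preceq x\preceq b\}\le\mu|a-b|.\tag{6.1}$$

If $a\prec b$ and $|x-a|<|a-b|/\mu$, then (6.1) forces $x\prec b$. So the sets $\{x\mid x\prec b\}$ are open in $\gamma$, and likewise the sets $\{x\mid b\prec x\}$. By compactness, the order topology coincides with the metric topology. A nondegenerate metric continuum with an order topology is an arc, and (6.1) is the required turning bound. △

**Lemma 6.3 (defining functions with uniform gradient bounds).** *For every $Q\ge1$ there is $M\ge1$ with the following property. Let $\Gamma$ be an analytic $Q$-quasicircle, let $d$ be the signed distance of the closed region it encloses, and let $N:=\{|d|<\operatorname{diam}\Gamma/M\}$. Then there is a locally Lipschitzian function $G\colon N\to\mathbb R$ with the sign of $d$ such that*

$$|G(x)|\ge|d(x)|/M\quad\text{and}\quad1/M\le\|v\|\le M\quad\text{for all }x\in N,\ v\in\overline\partial G(x).$$

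**Proof.** Fix one side of $\Gamma$. Let $\Phi$ be the corresponding map from (Q3), and let $\omega$ be the function in (Q2) for the dilatation $Q^2$. For $\zeta=a+ib$ with $b\ge0$, put $\psi(\zeta):=\Phi(e^{i\zeta})$ for the inner side and $\psi(\zeta):=\Phi(e^{-i\zeta})$ for the outer side. Since $\Gamma$ is analytic, $\psi$ extends holomorphically across the real axis with nonzero derivative. For $0<b\le1$ define

$$\varrho(\zeta):=b|\psi'(\zeta)|,\qquad\ell(\zeta):=|\psi(\zeta)-\psi(a)|.$$

The map $\psi$ is univalent on the open disk with center $\zeta$ and radius $b$, and the image of this disk misses $\Gamma$. The path $b\mapsto e^{\pm i(a+ib)}$, $0\le b\le1$, is radial, and its speed varies by a factor of at most $e$. Hence (Q2) gives $\ell(\zeta)\le\omega(2e)|\psi(\zeta)-\psi(a+ib/2)|$. Together with (Q4), this yields

$$
\frac{\varrho(\zeta)}4\le|d(\psi(\zeta))|\le\ell(\zeta)\le2\omega(2e)\varrho(\zeta),\qquad\|\nabla\log\varrho(\zeta)\|\le\frac5b.\tag{6.2}
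$$

For $\tau>0$, (Q2) also gives $\ell(a+ie^{-\tau}b)\le\omega(e^{1-\tau})\ell(a+ib)$. Fix $\tau$, depending only on $Q$, such that $8\omega(2e)\omega(e^{1-\tau})\le1/e$. By (6.2),

$$\log\varrho(a+ib)-\log\varrho(a+ie^{-\tau}b)\ge1.\tag{6.3}$$

So $\varrho$ is comparable to the distance from $\Gamma$ and grows over a fixed range of scales, although it may have critical points. We remove them by taking a geometric mean over that range:

$$u(a+ib):=\exp\Big(\frac1\tau\int_0^\tau\log\varrho(a+ie^{-s}b)\,ds\Big).\tag{6.4}$$

The gradient bound in (6.2) gives

$$e^{-5\tau}\le u/\varrho\le e^{5\tau},\qquad b\|\nabla\log u\|\le5e^\tau.\tag{6.5}$$

Applying $b\,\partial/\partial b$ to the integrand in (6.4) is the same as applying $-\partial/\partial s$. Hence (6.3) gives

$$
b\,\frac{\partial\log u}{\partial b}=\frac{\log\varrho(a+ib)-\log\varrho(a+ie^{-\tau}b)}\tau\ge\frac1\tau.\tag{6.6}
$$

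The function $u$ is $2\pi$-periodic in $a$. It equals $b$ times a positive function that is smooth up to $b=0$. Therefore $\tilde u(\psi(\zeta)):=u(\zeta)$ defines a function on the collar $\psi(\{0\le b\le1\})$ that is smooth up to $\Gamma$ and vanishes exactly on $\Gamma$. By conformality,

$$\|\nabla\tilde u\|=\frac{\|\nabla u\|}{|\psi'|}=\frac u\varrho\;b\|\nabla\log u\|.$$

From (6.2), (6.5) and (6.6) we obtain, on the whole collar,

$$
\frac{e^{-5\tau}}\tau\le\|\nabla\tilde u\|\le5e^{6\tau},\qquad\tilde u\ge\frac{e^{-5\tau}}{2\omega(2e)}\,|d|.\tag{6.7}
$$

We next bound the width of the collar. A point on the chosen side that lies outside the collar has the form $\Phi(w)$ with $\operatorname{dist}(w,S^1)\ge1/2$. Let $\Phi(w_0)$ be a nearest point of $\Gamma$ to it. For every $w_1\in S^1$ we have $|w_0-w_1|\le4|w_0-w|$. So (Q2) gives $\operatorname{diam}\Gamma\le2\omega(4)|d(\Phi(w))|$. The two collars therefore cover $N$ once $M\ge2\omega(4)$.

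Finally, let $G$ be $-\tilde u$ on the inner side and $\tilde u$ on the outer side. At a point of $\Gamma$, its two one-sided gradients are positive multiples of the outward normal, and $\overline\partial G$ is the segment joining them. Thus every Clarke subgradient of $G$ obeys the gradient bounds in (6.7). All the constants depend only on $Q$, which proves the lemma. △

**Lemma 6.4 (five-dimensional blocks).** *Let $V$ be a five-dimensional block with $V,V_a,V_b$ contractible. If there is a diffeomorphism $V_a\to V_b$ that is the identity on $\Sigma$, then $V$ is a product.*

**Proof.** The hypothesis identifies the boundary of $V$, face by face, with that of $V':=V_a\times[a,b]$. Extend this identification to collars and round the corners inside them. It then suffices to extend a diffeomorphism between the boundaries of two compact contractible smooth 5-manifolds, still denoted by $V$ and $V'$.

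Their common boundary $B$ is a homology 4-sphere. By the van Kampen and Mayer–Vietoris theorems, $V\cup(B\times[0,1])\cup V'$ is a homotopy 5-sphere. By (H2) it bounds a 6-ball. This ball is a block over $B$ with contractible ends $V$ and $V'$, so it is a product by (H1). The product structure gives the required diffeomorphism $V\to V'$. △

## References

[1] Ahlfors, L.V.: Quasiconformal reflections. *Acta Math.*, 109 (1963), pp. 291–301.

[2] Astala, K., Iwaniec, T., Martin, G.: *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*. Princeton University Press, Princeton, NJ (2009).

[3] Ball, J.M., Zarnescu, A.: Partial regularity and smooth topology-preserving approximations of rough domains. *Calc. Var. Partial Differential Equations*, 56 (2017), article 13.

[4] Clarke, F.H.: *Optimization and Nonsmooth Analysis*. Wiley, New York (1983).

[5] Cornet, B., Czarnecki, M.-O.: Smooth representations of epi-Lipschitzian subsets of $\mathbb R^n$. *Nonlinear Anal.*, 37 (1999), pp. 139–160.

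[6] Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Curves of descent. *SIAM J. Control Optim.*, 53 (2015), pp. 114–138.

[7] Gehring, F.W., Hag, K.: *The Ubiquitous Quasidisk*. American Mathematical Society, Providence, RI (2012).

[8] Jongen, H.Th., Twilt, F., Weber, G.-W.: Semi-infinite optimization: Structure and stability of the feasible set. *J. Optim. Theory Appl.*, 72 (1992), pp. 529–552.

[9] Kervaire, M.A., Milnor, J.W.: Groups of homotopy spheres, I. *Ann. of Math.*, 77 (1963), pp. 504–537.

[10] King, H.C.: The number of critical points in Morse approximations. *Compositio Math.*, 34 (1977), pp. 285–288.

[11] Martio, O., Sarvas, J.: Injectivity theorems in plane and space. *Ann. Acad. Sci. Fenn. Ser. A I Math.*, 4 (1979), pp. 383–401.

[12] Mazur, B.: A note on some contractible 4-manifolds. *Ann. of Math.*, 73 (1961), pp. 221–228.

[13] Milnor, J.: *Lectures on the h-Cobordism Theorem*. Princeton University Press, Princeton, NJ (1965).

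[14] Mordukhovich, B.S.: *Variational Analysis and Generalized Differentiation, I: Basic Theory*. Springer, Berlin (2006).

[15] Mordukhovich, B.S., Nghia, T.T.A.: Subdifferentials of nonconvex supremum functions and their applications to semi-infinite and infinite programs with Lipschitzian data. *SIAM J. Optim.*, 23 (2013), pp. 406–431.

[16] Näkki, R., Väisälä, J.: John disks. *Exposition. Math.*, 9 (1991), pp. 3–43.

[17] Pérez-Aros, P.: Subdifferential formulae for the supremum of an arbitrary family of functions. *SIAM J. Optim.*, 29 (2019), pp. 1714–1743.

[18] Rickman, S.: Characterization of quasiconformal arcs. *Ann. Acad. Sci. Fenn. Ser. A I*, 395 (1966).

[19] Rockafellar, R.T.: Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$. *Nonlinear Anal.*, 3 (1979), pp. 145–154.

[20] Smale, S.: On the structure of manifolds. *Amer. J. Math.*, 84 (1962), pp. 387–399.

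[21] Stallings, J.: On infinite processes leading to differentiability in the complement of a point. In: *Differential and Combinatorial Topology*, pp. 245–254. Princeton University Press, Princeton, NJ (1965).

[22] Vellis, V., Wu, J.-M.: Sets of constant distance from a Jordan curve. *Ann. Acad. Sci. Fenn. Math.*, 39 (2014), pp. 211–230.

[23] Vichery, N.: Homological differential calculus. Preprint, arXiv:1310.4845 (2013).

[24] Warga, J.: Derivate containers, inverse functions, and controllability. In: *Calculus of Variations and Control Theory*, D.L. Russell, ed. Academic Press, New York (1976).
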